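# The Exact Tractability Threshold of Open-Loop Strategically Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velasevic, Lanzetti, and Mazumdar gave a sufficient condition for open-loop strategically robust dynamic equilibria to be unique and efficiently computable. We determine how far it can be relaxed. For $N$-player linear-quadratic games with scalar penalty weights and strongly concave adversaries, we give an explicit function $\Theta$ of the penalty weights and of three curvature bounds per player. If $\Theta<1$, the equilibrium is unique, and if $\Theta\le1$, an equilibrium under polytopic constraints can be computed in polynomial time. For every rational choice of parameters with $\Theta>1$, there is a *single* time-invariant, box-constrained game in which computing an exact equilibrium from the initial state and the horizon is PPAD-complete. It follows that, for scalar deviation penalties, the known monotonicity certificate is optimal for two players, while for $N$ identical players its curvature requirement can be divided by exactly $N-1$. Without a direct disturbance penalty, robustness only increases $\Theta$, and it can make a game with contractive Nash best responses PPAD-complete.

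**Index Terms.** Multi-agent control, dynamic games, strategic robustness, computational complexity.

## I. Introduction

A controller that shares a plant with other agents must predict what they will do. In the strategically robust model of Velasevic, Lanzetti, and Mazumdar [1], each player hedges this prediction against a fictitious adversary, which replaces the other players' inputs and pays for the discrepancy. A second, direct penalty charges the adversary for the size of its input.

One attraction of the model is computational. In the open-loop setting, [1, Thm. 3] certifies a unique and efficiently computable equilibrium when curvature dominates the coupling created by the penalties. In the two-player example of [1, Fig. 2], the certified region excludes the Nash game, which suggests that robustness is what makes the problem tractable. A sufficient condition cannot confirm this, because it says nothing about the games it leaves out.

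In this paper, we find the true boundary for linear-quadratic games with scalar penalty weights. Each player has a worst-case best-response gain $\gamma_i$, which we compute in closed form, and the boundary is
$$\Theta:=\sum_{i=1}^N\frac{\gamma_i^2}{1+\gamma_i^2}=1 .$$
Hardness begins immediately beyond it, in the problem that a receding-horizon controller solves online: the dynamics, costs, and constraints are fixed, and only the initial state and the horizon are supplied.

*Contributions.* All results concern open-loop equilibria with strongly concave adversaries. Thresholds are exact in the worst case over the games that obey given curvature bounds.

1. *Below the threshold.* We prove uniqueness for $\Theta<1$, and polynomial-time exact computation over polytopes for $\Theta\le1$ (Theorem 1).
2. *Above the threshold.* For rational parameters with $\Theta>1$, we construct one time-invariant game whose exact equilibria are PPAD-complete to compute. If the dimension may grow, hardness holds at constant accuracy (Theorem 2).
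3. *The certificate of [1].* For general convex costs and scalar deviation penalties, it is optimal for two players. We give the optimal replacement for every $N$ (Corollary 3).
4. *The source of tractability.* Sufficient robustness guarantees tractability exactly when every direct penalty is at least that player's bound on the open-loop cross gain (Corollary 4).

*Related work.* Strategic robustness was introduced for one-shot games in [3]. It was developed for feedback games in [2], aggregative games in [4], and potential trajectory games in [5]. Related tractability conditions for risk-averse quantal equilibria appear in [6], [7]. The closest result to ours is the certificate of [1], and we know of no published lower bound for the equilibria defined there.

Our upper bound uses classical tools: weighted monotonicity [8] and contraction of best responses [9]. It improves on [1] by weighting a player and its adversary differently and by treating all opponents as one vector. Monotone receding-horizon games are studied in [10].

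Our lower bound starts from the hardness of path polymatrix games [11] and of Pure-Circuit [12]. It borrows three familiar devices: hiding a hard fixed-point problem in a small perturbation of the identity (cf. [13]), letting some players imitate another [14], and storing a program in the digits of one number [15]. The work here is to carry these out exactly, at any distance from the threshold, with time-invariant positive semidefinite costs and constrained adversaries.

*Notation.* The norm $\|\cdot\|$ is Euclidean and $\|x\|_Q^2=x^\top Qx$. We write $y_+=\max\{y,0\}$ and $[y]=\min\{y_+,1\}$, both entrywise. The superscript $-i$ collects all players other than $i$.

## II. Dynamics, costs, and curvature bounds

We use the open-loop model of [1] with $N\ge2$ players, horizon $T$, and dynamics $x_{t+1}=A_tx_t+\sum_jB_t^ju_t^j$. Player $i$ chooses an input sequence $u^i$ from a nonempty closed convex set $\mathcal U^i$. Its adversary chooses $d^i\in\mathcal U^{-i}=\prod_{j\ne i}\mathcal U^j$, which takes the place of $u^{-i}$ in the dynamics. The resulting stacked trajectory is $x=G^iu^i+G^{-i}d^i+Cx_0$, and
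$$J^i_{\rm aug}=\|x\|_{\mathbf Q^i}^2+\|u^i\|_{\mathbf R^i}^2-s_i\|d^i\|^2-m_i\|d^i-u^{-i}\|^2,\qquad J^i=\sup_{d^i\in\mathcal U^{-i}}J^i_{\rm aug}.$$
Here $\mathbf Q^i=\operatorname{diag}(Q_0^i,\dots,Q_T^i)\succeq0$ and $\mathbf R^i=\operatorname{diag}(R_0^i,\dots,R_{T-1}^i)$. The weight $s_i$ is the *direct penalty* and $m_i$ is the *deviation penalty*. A smaller $m_i$ means a more robust player, and $m_i\to\infty$ gives the nominal game. An *equilibrium* is a feasible profile in which each $u^i$ minimizes $J^i(\cdot,u^{-i})$.

**Definition 1** (class of games). Let $p=(r_i,\ell_i,h_i,s_i,m_i)_{i=1}^N$ satisfy $r_i,h_i,m_i>0$, $\ell_i,s_i\ge0$, and
$$b_i:=\omega_i-h_i>0,\qquad\text{where }\omega_i:=m_i+s_i .$$
The class $\mathcal G(p)$ consists of the games, of any horizon and dimension, that have these penalties and satisfy
$$\mathbf R^i\succeq r_iI,\qquad (G^i)^\top\mathbf Q^iG^i\succeq\ell_iI,\qquad (G^{-i})^\top\mathbf Q^iG^{-i}\preceq h_iI. \tag{1}$$

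Thus $h_i$ bounds the squared open-loop gain from the other players' inputs to player $i$'s state cost. The choice $\ell_i=0$ is always allowed.

Since $b_i>0$, the cost $J^i_{\rm aug}$ is strongly convex in $u^i$ and strongly concave in $d^i$. It has a unique saddle point, whose first component is the unique best response $\mathrm{BR}^i(u^{-i})$. Equilibria are therefore the player components of simultaneous saddle points [1, Lemma 1]. We call a feasible profile an *$\varepsilon$-equilibrium* if $\|u^i-\mathrm{BR}^i(u^{-i})\|_\infty\le\varepsilon$ for all $i$.

A game is *time-invariant* if $A$, $B^j$, $Q^i$, $R^i$, and the terminal weights are fixed matrices and each $u^i_t$ ranges over a fixed box. In complexity statements, data are rational and $T$ is written in unary.

## III. The threshold: uniqueness, computation, and hardness

Dropping the player index, let $\xi$ be the point of the interval $\big[rb/\omega,\ (r+\ell)b/h\big]$ nearest to $\ell$, and let $a=r+\max\{\ell,\xi\}$. Define the gain $\gamma>0$ by
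$$\gamma^2:=\frac{m^2h\xi}{(ab+h\xi)^2}=\begin{cases}\dfrac{m^2h}{4rb\,\omega}&\text{if }\ell\le rb/\omega,\\[2mm]\dfrac{m^2}{4(r+\ell)b}&\text{if }\ell\ge(r+\ell)b/h,\\[2mm]\dfrac{m^2h\ell}{(rb+\ell\omega)^2}&\text{otherwise.}\end{cases} \tag{2}$$
Set $w_i=\gamma_i^2/(1+\gamma_i^2)$ and $\Theta=\sum_iw_i$. For two players, $\Theta<1$ means $\gamma_1\gamma_2<1$.

### A. Below the threshold

**Theorem 1** (uniqueness and computation). *Consider any game in $\mathcal G(p)$.*

*(a) If $\Theta<1$, the equilibrium is unique, and the simultaneous best-response map contracts by the factor $\sqrt\Theta$ in the norm $\max_i\|u^i\|/\sqrt{w_i}$.*

*(b) If $\Theta\le1$, $p$ is rational, and the sets $\mathcal U^i$ are polytopes given by linear inequalities, an exact equilibrium can be computed in polynomial time.*

The AM–GM inequality gives
$$\gamma^2\le\frac{m^2}{4(r+\ell)b}. \tag{3}$$
The two-player condition of [1, Cor. 4] asks that the product of the right-hand sides be below one, for particular valid choices of $\ell_i$ and $h_i$. It therefore implies $\Theta<1$. Unlike the bound (3), the gain $\gamma$ stays finite in the Nash limit.

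### B. Above the threshold

**Theorem 2** (multiplicity and hardness).

*(a) If $\Theta\ge1$, then $\mathcal G(p)$ contains a one-stage game with scalar inputs and a continuum of equilibria.*

*Suppose now that $p$ is rational and $\Theta>1$.*

*(b) There is one time-invariant game, lying in $\mathcal G(p)$ for every horizon, for which the following problem is PPAD-complete: given $x_0$ and $T$, compute an exact equilibrium. Its dimensions depend only on $N$.*

*(c) There is a constant $\varepsilon=\varepsilon(p)>0$ such that computing an $\varepsilon$-equilibrium of a one-stage, box-constrained game in $\mathcal G(p)$, of arbitrary dimension, is PPAD-hard.*

Together, the two theorems classify every rational $p$. Unless all of PPAD is solvable in polynomial time, no condition on $p$ weaker than $\Theta\le1$ can guarantee polynomial-time computation, by any algorithm.

The construction behind (b) has a simple mechanism. When $\Theta>1$, we can tune the costs so that the other players return player 1's input to it with loop gain exactly one. The leading terms of player 1's optimality condition then cancel. What remains is a small perturbation of its cost, which we use to run a program stored in $x_0$.

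### C. How far the monotonicity certificate can be improved

Now allow the general convex costs of [1, Assumption 1], with the penalties $m_i\|d_t^i-u_t^{-i}\|^2$. Let $\mu_U^i,\mu_D^i>0$ be the curvature constants defined there, so that $\nabla^2_{u^iu^i}J^i_{\rm aug}\succeq\mu^i_UI$ and $-\nabla^2_{d^id^i}J^i_{\rm aug}\succeq\mu^i_DI$.

**Corollary 3** (optimal certificate). *Fix positive $m_i,\mu_U^i,\mu_D^i$, and let*
$$\Theta_\mu=\sum_{i=1}^N\frac{m_i^2}{m_i^2+\mu_U^i\mu_D^i}.$$
*Every game with these constants has a unique equilibrium if and only if $\Theta_\mu<1$. In that case, the best-response map is a contraction. If the constants are rational and $\Theta_\mu>1$, computing an equilibrium is PPAD-hard, already for quadratic costs and box constraints.*

For two players, the certificate $\chi^1\chi^2>1$ of [1, Thm. 3] reads $\mu_U^1\mu_D^1\mu_U^2\mu_D^2>(m_1m_2)^2$. This is exactly $\Theta_\mu<1$, so it cannot be improved for any choice of the constants. For $N$ identical players, [1] requires $\mu_U\mu_D>(N-1)^2m^2$, whereas the exact condition is $\mu_U\mu_D>(N-1)m^2$.

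### D. When robustness helps

**Corollary 4** (effect of robustness). *Fix all parameters except the $m_i$.*

*(a) If every $s_i=0$, then $\Theta$ is strictly decreasing in each $m_i$. If moreover $\Theta\le1$ at some finite robustness levels, the nominal best-response map of every game in the class is a contraction.*

*(b) If $s_i<h_i$ for some player $i$, then $\Theta>1$ whenever $m_i$ is close enough to its lower limit $h_i-s_i$, with the other $m_j$ fixed.*

*(c) If $s_i\ge h_i$ for every player, then $\Theta\to0$ as $\max_im_i\to0$.*

By (a) and (3), when there is no direct penalty, [1, Cor. 4] certifies only games whose Nash equilibrium was already unique and computable by best-response iteration. By (b), one very robust player with too weak a direct penalty makes the class intractable.

**Example 1** (robustness creates hardness). Take two identical players with $r=h=1$ and $\ell=s=0$. Then $\gamma^2=m/(4(m-1))$, and the nominal gain is $1/2$. For each rational $m\in(1,4/3)$, Theorem 2 gives a time-invariant game whose strategically robust equilibria are PPAD-complete to compute. In the same game, Nash best-response iteration halves the error in every round.

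**Example 2** (the data of [1, Fig. 2]). Take two identical players with $r=\ell=h=1$. For $s=0$, the certificate of [1] covers $4-2\sqrt2<m<4+2\sqrt2$. The exact uniqueness region of $\mathcal G(p)$ is $m>4-2\sqrt2$, so it extends all the way to Nash. For $s=1$, we have $\gamma<1/2$ for every $m>0$, and every pair of robustness levels is tractable.

## IV. Conclusion

For open-loop linear-quadratic games with scalar penalty weights and strongly concave adversaries, $\Theta=1$ separates polynomial time from PPAD-completeness. The hard side already contains a single time-invariant game. In this class, any computational benefit of strategic robustness requires the direct penalty. We have not treated matrix-valued penalties, nonconcave adversaries, or feedback policies. For the single game of Theorem 2(b), we prove hardness only for exact equilibria.

## V. Proofs

### A. Proofs below the threshold

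Fix a player and drop its index. Write $v=u^{-i}$, $F_u=\frac12\nabla_uJ_{\rm aug}$, $F_d=-\frac12\nabla_dJ_{\rm aug}$, and $\kappa=ab/(h\xi)$. Since $\xi\le(r+\ell)b/h$, we have $\kappa\ge1$. Let $\Delta$ denote the difference between values at two points $(u,d,v)$.

**Lemma 5** (gain inequality). *For any two points,*
$$\kappa\langle\Delta u,\Delta F_u\rangle+\langle\Delta d,\Delta F_d\rangle\ \ge\ \frac{a(\kappa+1)}2\big(\|\Delta u\|^2-\gamma^2\|\Delta v\|^2\big). \tag{4}$$

*Proof.* Let $y=\mathbf Q^{1/2}G^i\Delta u$ and $y'=\mathbf Q^{1/2}G^{-i}\Delta d$. By (1), $\|y\|^2\ge\ell\|\Delta u\|^2$ and $\|y'\|^2\le h\|\Delta d\|^2$. The left side of (4) is at least
$$\kappa r\|\Delta u\|^2+\kappa\|y\|^2+(\kappa-1)\langle y,y'\rangle+\omega\|\Delta d\|^2-\|y'\|^2-m\|\Delta d\|\|\Delta v\|.$$
Put $\pi=(\kappa-1)a/(2\xi)$. Young's inequality gives
$$(\kappa-1)\langle y,y'\rangle\ge-\pi\|y\|^2-\frac{(\kappa-1)\xi}{2a}\|y'\|^2 .$$
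The inequality $\pi\le\kappa$ is equivalent to $ab\le(\omega+b)\xi$. There are three cases:

- If $\xi>\ell$, then $\xi=rb/\omega$, and so $\pi=\kappa$.
- If $\xi=\ell$, then $rb\le\omega\ell$, and so $\pi\le\kappa$.
- If $\xi<\ell$, then $\kappa=1$ and $\pi=0$.

In each case $\pi\le\kappa$ and $\kappa r+(\kappa-\pi)\ell=\kappa a-\pi\xi=a(\kappa+1)/2$. Also $b-(\kappa-1)h\xi/(2a)=b(\kappa+1)/(2\kappa)$. Hence the left side of (4) is at least
$$\frac{a(\kappa+1)}2\|\Delta u\|^2+\frac{b(\kappa+1)}{2\kappa}\|\Delta d\|^2-m\|\Delta d\|\|\Delta v\|.$$
Minimizing over $\|\Delta d\|$ proves (4), because $m^2\kappa/(ab(\kappa+1)^2)=\gamma^2$. ∎

*Proof of Theorem 1.* (a) Consider the saddle points for two values of $v$. Their first-order conditions give $\langle\Delta u,\Delta F_u\rangle\le0$ and $\langle\Delta d,\Delta F_d\rangle\le0$. By (4), $\mathrm{BR}^i$ is $\gamma_i$-Lipschitz. If $\|\Delta u^j\|^2\le\delta^2w_j$ for all $j$, then
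$$\|\Delta\mathrm{BR}^i\|^2\le\gamma_i^2(\Theta-w_i)\delta^2=\frac{\Theta-w_i}{1-w_i}\,w_i\delta^2\le\Theta\,w_i\delta^2 .$$
Banach's fixed-point theorem gives the claim.

(b) Stack the maps $(\kappa_iF^i_u,F^i_d)$, each multiplied by $2/\big(a_i(\kappa_i+1)(1+\gamma_i^2)\big)$. This gives an affine map $Mz+q$ of $z=(u,d)$ with rational coefficients. By (4),
$$\langle\Delta z,M\Delta z\rangle\ge\sum_i\big(\|\Delta u^i\|^2-w_i\|\Delta u\|^2\big)=(1-\Theta)\|\Delta u\|^2\ge0 .$$
The feasible set $\{z:Ez\le f\}$ is a product, so positive weights do not change the solutions of the associated variational inequality. These solutions are the simultaneous saddle points, and one exists by compactness.

As usual for monotone problems [16], minimize $z^\top(Mz+q)+f^\top\lambda$ subject to $Mz+q+E^\top\lambda=0$, $Ez\le f$, and $\lambda\ge0$. On this set the objective equals $\lambda^\top(f-Ez)$, so the minimizers are exactly the KKT pairs. This is a convex quadratic program, which is exactly solvable in polynomial time [17]. ∎

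### B. A game with loop gain one

**Lemma 6** (critical parameters). *Let $\Theta\ge1$. There are $e\in\mathbb R^N_{>0}$ with $e_1=1$, numbers $g_i,\rho_i>0$, and positive multiples $\beta^i$ of $e^{-i}$ such that, with $\hat b_i=\omega_i-\|\beta^i\|^2$,*
$$\|\beta^i\|^2\le h_i,\qquad\rho_i\ge r_i+(\ell_i-g_i^2)_+,\qquad\frac{m_ig_i\langle\beta^i,e^{-i}\rangle}{\rho_i\hat b_i+\omega_ig_i^2}=e_i. \tag{5}$$
*If $\Theta>1$ and $p$ is rational, all of these can be chosen rational, with the second inequality strict.*

*Proof.* Take $e_i=\sqrt{w_i/w_1}$. Then $e_i^2/\|e^{-i}\|^2=w_i/(\Theta-w_i)\le\gamma_i^2$, strictly if $\Theta>1$. Take $g_i^2=\xi_i$, $\|\beta^i\|^2=h_i$, and $\rho_i=r_i+(\ell_i-g_i^2)_+$. The fraction in (5) then equals $\gamma_i\|e^{-i}\|\ge e_i$.

If $\Theta>1$, the strict inequality survives a small perturbation to rational $e,g_i,\beta^i$ with $\|\beta^i\|^2\le h_i$. Finally, increase $\rho_i$ until equality holds. ∎

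The *critical game* has one stage, scalar inputs, $x_1=(u^1,\dots,u^N)$, $R^i=r_i$, and state cost
$$(\rho_i-r_i)(u^i)^2+\big(g_iu^i-\langle\beta^i,u^{-i}\rangle\big)^2. \tag{6}$$
By (5), it lies in $\mathcal G(p)$. Drop the player index and put $\theta=m/\omega$. Completing the square gives, for any scalar $k$,
$$\max_{d\in\mathbb R^{N-1}}\Big\{(k-\langle\beta,d\rangle)^2-s\|d\|^2-m\|d-v\|^2\Big\}=\frac\omega{\hat b}\big(k-\theta\langle\beta,v\rangle\big)^2-s\theta\|v\|^2, \tag{7}$$
with maximizer $d=\theta v+\beta\big(\theta\langle\beta,v\rangle-k\big)/\hat b$.

*Proof of Theorem 2(a).* Leave the critical game unconstrained. By (7) with $k=gu$, the best response is $mg\langle\beta,v\rangle/(\rho\hat b+\omega g^2)$. By (5), this is
$$\mathrm{BR}^i(v)=\sum_{j\ne i}\Gamma_{ij}v^j,\qquad\Gamma_{ij}=\frac{e_ie_j}{\|e^{-i}\|^2}.$$
Hence every multiple of $e$ is an equilibrium. ∎

Now restrict player 1 to $[0,1]$ and the other players to $[-\bar u,\bar u]$, where $\bar u\ge\max_je_j$. The adversaries inherit these constraints. The next lemma shows that the other players still copy player 1 exactly when its input is small.

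**Lemma 7** (imitation). *Fix $u^1=z\in[0,1]$. The best-response map of players $2,\dots,N$ is a contraction in the norm $\max_j|u^j|/e_j$, with a factor independent of $z$ and $\bar u$. Its fixed point $\phi(z)$ satisfies $0\le\phi(z)\le ze^{-1}$. There is a rational $\tau\in(0,\frac12]$, independent of $\bar u$, such that $\phi(z)=ze^{-1}$ for $z\le\tau$.*

Here $e^{-1}=(e_2,\dots,e_N)$.

*Proof.* Fix $j\ge2$ and let $\delta=\langle\beta,d\rangle$. With $\Pi$ denoting projection onto the relevant box, the saddle point satisfies
$$u=\Pi\Big(\frac{g\delta}{\rho+g^2}\Big),\qquad d=\Pi\Big(\theta v+\frac{\delta-gu}{\omega}\,\beta\Big).$$
Compare two values of $v$ and suppose $\Delta u>0$. Projection onto an interval is nondecreasing and 1-Lipschitz. Therefore $\Delta\delta\ge(\rho+g^2)\Delta u/g\ge g\Delta u$, and entrywise
$$\Delta d\le\theta(\Delta v)_++\frac{\Delta\delta-g\Delta u}{\omega}\,\beta .$$
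Taking the inner product with $\omega\beta$ gives $\hat b\,\Delta\delta+g\|\beta\|^2\Delta u\le m\langle\beta,(\Delta v)_+\rangle$. Substituting the lower bound on $\Delta\delta$ yields
$$(\Delta u^j)_+\le\sum_{k\ne j}\Gamma_{jk}(\Delta v^k)_+ . \tag{8}$$
Since $\sum_{k\neq j}\Gamma_{jk}e_k=e_j$, the map contracts by the factor $\max_j(1-\Gamma_{j1}/e_j)<1$. Since $\mathrm{BR}^j(0)=0$, (8) also shows that the map preserves the box between $0$ and $ze^{-1}$. The fixed point thus lies in that box.

For $v=ze^{-j}$, the unconstrained saddle point has $u=ze_j$ and $gu\le\theta\langle\beta,v\rangle$. By (7), its adversarial component is nonnegative. Both components are linear in $z$, so all their entries lie in $[0,1]$ when $z$ is at most some $\tau>0$. The unconstrained saddle point is then feasible, and $\phi(z)=ze^{-1}$. ∎

Define $\psi(z)=\langle e^{-1},\phi(z)\rangle/\|e^{-1}\|^2$. Then
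$$0\le\psi(z)\le z\ \text{ on }[0,1],\qquad\psi(z)=z\ \text{ on }[0,\tau]. \tag{9}$$

### C. Embedding a fixed-point problem

A *chain* is given by rational matrices $W_{-1},W_0,W_1\in\mathbb Q^{n\times n}$ and a vector $\bar c\in\mathbb Q^n$. Given $T$ and $y_{-1}\in[0,1]^n$, and with $y_T=0$, its equations are
$$y_t=[f_t(y)],\qquad f_t(y)=W_{-1}y_{t-1}+W_0y_t+W_1y_{t+1}+\bar c,\qquad0\le t<T .$$
An *$\varepsilon$-solution* is a nonnegative $y$ that satisfies each scalar equation to within $\varepsilon$. The chain is *bounded by $\Lambda$* if $\|\bar c\|_\infty$ and all absolute row and column sums of the three matrices are at most $\Lambda$.

**Proposition 8** (embedding). *Let $p$ be rational with $\Theta>1$, and let $\Lambda\ge1$ be an integer. From any chain bounded by $\Lambda$, one can construct in polynomial time a time-invariant game, lying in $\mathcal G(p)$ for every horizon, with the following property. For an initial state affine in $y_{-1}$ and all sufficiently small $\varepsilon\ge0$, every $\varepsilon$-equilibrium yields an $O(\varepsilon)$-solution of the chain by rescaling part of player 1's input. All constants depend only on $p$ and $\Lambda$.*

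*Proof. Step 1: removing the upper clip.* We use the identity $[f]=(1-(1-f)_+)_+$. Let $\sigma=\tau/(7\Lambda+2)$. Write $z_t=\sigma(y_t,y'_t)\in\mathbb R^{2n}$, $z_{-1}=\sigma(y_{-1},0)$, and $z_T=0$. Define $\Omega_{-1},\Omega_0,\Omega_1,c$ by
$$\mathcal L_t(z):=\Omega_{-1}z_{t-1}+\Omega_0z_t+\Omega_1z_{t+1}+c=\sigma\big(\mathbf 1-y_t',\ \mathbf 1-f_t(y)\big).$$
If $z=\mathcal L(z)_+$ holds to within $O(\varepsilon)$, then $y$ is an $O(\varepsilon)$-solution of the chain.

*Step 2: the game.* Every player has inputs in $\mathbb R^{2n}$ and $R^i=r_iI$. Player 1's input is $z_t\in[0,1]^{2n}$. The other inputs lie in $[-\bar u,\bar u]^{2n}$, with $\bar u$ fixed in Step 3. The state is the shift register
$$x_{t+1}=(z_t,u_t^2,\dots,u_t^N,z_{t-1},1),\qquad x_0=(z_{-1},0,\dots,0,1).$$
Use the rational parameters of Lemma 6. Each player $j\ge2$ pays the state cost (6) in every coordinate and at every time. These players satisfy (1), and their problems split into independent copies of those in Lemma 7.

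For player 1, drop the index and define
$$\mu=\rho-r-(\ell-g^2)_+>0,\qquad\alpha=\rho+\frac{\omega g^2}{\hat b}=\frac{mg\langle\beta,e^{-1}\rangle}{\hat b},$$
where the last equality is (5). For a small rational $\eta\in(0,1]$, put
$$K_0=\Omega_0^\top,\qquad K_1=\Omega_1^\top-\Omega_{-1},\qquad k_t=g\big(z_t+\eta K_0z_t+\eta K_1z_{t-1}\big).$$
Player 1's state cost at $x_{t+1}$ is $\big\|k_t-\sum_{j\ge2}\beta_ju_t^j\big\|^2+q_t$, where
$$\begin{aligned}q_t={}&(\alpha-r)\|z_t\|^2-\frac\omega{\hat b}\|k_t\|^2+\alpha\eta\big(\|z_t\|^2-2\langle z_t,\Omega_{-1}z_{t-1}+c\rangle\big)\\&+\frac\mu2\big(\|z_{t-1}\|^2-\|z_t\|^2\big)+\mu\|c\|^2 .\end{aligned}$$
We read $c$ as multiplied by the constant state coordinate, so that this cost is a quadratic form in the state. The terminal cost has the extra term $\frac\mu2\|z_{T-1}\|^2$. With it, the terms on the second line sum over $t$ to a constant.

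At $\eta=0$, we have $q_t\ge\frac\mu2(\|z_t\|^2+\|z_{t-1}\|^2+\|c\|^2)$. The terms involving $\eta$ are $O(\eta)$ times the same sum of squares. Hence the state weights are positive semidefinite for small $\eta$.

To check (1), set the initial state to zero. If the other inputs vanish, the total state cost is $(\rho-r+g^2+O(\eta))\|z\|^2$, uniformly in $T$. For small $\eta$, this is at least $\ell\|z\|^2$, because $\rho-r+g^2\ge\ell+\mu$. If instead $z=0$, the total state cost is at most $\|\beta\|^2\|u^{-1}\|^2\le h\|u^{-1}\|^2$. So the game lies in $\mathcal G(p)$.

*Step 3: player 1's optimality condition.* Take an $\varepsilon$-equilibrium. By the contraction in Lemma 7, the other players' inputs are entrywise within $O(\varepsilon)$ of $\phi(z)$. For small $\varepsilon$, they are thus bounded by $1+\max_je_j$.

For such inputs and every feasible $z$, the maximizer in (7) for player 1's adversary is entrywise bounded by a constant independent of $\bar u$. Choose $\bar u\ge\max_je_j$ larger than this constant. Then (7) applies in every coordinate. With $\nu_t=\sum_{j\ge2}e_ju_t^j/\|e^{-1}\|^2$, we obtain, up to terms independent of player 1's input,
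$$\frac{J^1}\alpha=\sum_{t=0}^{T-1}\Big\{(1+\eta)\|z_t\|^2-2\eta\langle z_t,\Omega_{-1}z_{t-1}+c\rangle-2\big\langle z_t+\eta K_0z_t+\eta K_1z_{t-1},\nu_t\big\rangle\Big\}.$$
Differentiate, and write $\zeta=z-\nu$ with $\zeta_T=0$. By the choice of $K_0$ and $K_1$, half the gradient with respect to $z_t$ is
$$F_t=\zeta_t+\eta\big(z_t-\mathcal L_t(z)\big)+\eta\big(K_0^\top\zeta_t+K_1^\top\zeta_{t+1}\big). \tag{10}$$

We have $\nu=\psi(z)+O(\varepsilon)$, and $z$ is within $\varepsilon$ of player 1's best response. From now on, let $\zeta=z-\psi(z)$ in (10). The optimality conditions of the best response imply, for some $\varepsilon'=O(\varepsilon)$ and every scalar coordinate $l$,
$$z_l>\varepsilon'\ \Rightarrow\ F_l\le\varepsilon',\qquad\qquad z_l<1-\varepsilon'\ \Rightarrow\ F_l\ge-\varepsilon'. \tag{11}$$

*Step 4: the imitation error vanishes.* Let $C_1$ bound both $\|z-\mathcal L(z)\|_\infty$ on the unit cube and the absolute row sums of the matrix $(K_0^\top\ \ K_1^\top)$. It depends only on $\Lambda$. Choose $\eta$ small enough that also $2C_1^2\eta\le\sigma/2$. Then take $\varepsilon$ small enough that $\varepsilon'/\eta+C_1\varepsilon'\le\sigma/2$.

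By (9), $0\le\zeta\le1$, and $\zeta_l>0$ only if $z_l>\tau>\varepsilon'$. For such $l$, (10) and (11) give $\zeta_l\le\varepsilon'+2C_1\eta$. Hence $\|\zeta\|_\infty\le\varepsilon'+2C_1\eta$.

Now use (10) and (11) again, together with $\zeta_l\ge0$. Whenever $z_l>\varepsilon'$,
$$z_l-\mathcal L_l(z)\le\varepsilon'/\eta+C_1\|\zeta\|_\infty\le\sigma .$$
So $z\le\mathcal L(z)_++\sigma$ in all coordinates. Since $y'\ge0$, the first block of this inequality gives $y\le2$. Then $|f_t(y)|\le7\Lambda$, and the second block gives $y'\le7\Lambda+2$. Thus $z\le\tau$, and $\zeta=0$ by (9).

It follows that $F=\eta(z-\mathcal L(z))$ and that $z<1-\varepsilon'$. Now (11) gives $\|z-\mathcal L(z)_+\|_\infty\le\varepsilon'/\eta$, and Step 1 completes the proof. ∎

### D. Proofs of hardness

We use the following result of Deligkas, Fearnley, and Savani [11]: computing a Nash equilibrium of a polymatrix game on a path, with at most 400 actions per player, is PPAD-hard.

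**Lemma 9** (a universal chain). *There is one chain for which finding an exact solution, given $y_{-1}$ and $T$, is PPAD-hard.*

*Proof.* A *band system* of width $B$ is a finite system of scalar equations
$$y_k=\Big[c_k+\sum_{|j|\le B}c_{kj}y_{k+j}\Big],$$
in which variables outside the index range are zero.

*Step 1: from a path game to a band system.* Shift and scale the payoff matrices $A^{v,v'}$ so that their entries lie in $[0,1/2400]$. Then
$$U_{va}(y)=\tfrac13+\sum_{v'\sim v}\sum_{a'}A^{v,v'}_{aa'}y_{v'a'}$$
lies in $[\frac13,\frac23]$ on the unit cube. Consider the equations
$$y_{va}=[y_{va}+U_{va}(y)-\lambda_v],\qquad\lambda_v=\Big[\lambda_v+\sum_ay_{va}-\tfrac12\Big].$$
If $\lambda_v=0$, then all $y_{va}=1$, which contradicts the second equation. If $\lambda_v=1$, then all $y_{va}=0$, which also contradicts it. Hence $\sum_ay_{va}=\frac12$, and $U_{va}\le\lambda_v$ with equality whenever $y_{va}>0$. So $2y$ is a Nash equilibrium. Listing the variables along the path gives a band system of absolutely bounded width $B_0$.

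*Step 2: finitely many coefficients.* Each equation above has the form $y_k=[y_k+E_k(y)]$ with $E_k$ affine. Multiplying $E_k$ by a positive number does not change the solutions. We may therefore assume that its coefficients are $\pm n2^{-L}$, with integers $0\le n<2^L$ and $L$ polynomial in the input size.

Let $n_1,\dots,n_L$ be the bits of $n$, least significant first. The recursion $P_0=0$, $P_l=[(P_{l-1}+n_ly)/2]$ gives $P_L=n2^{-L}y$ for $y\in[0,1]$. The constant term is treated in the same way with $y=1$.

Arrange new variables in columns $(k,l)$, $1\le l\le L$, ordered lexicographically. Column $(k,l)$ holds a copy of each $y_{k+j}$ with $|j|\le B_0$, and the value $P_l$ for each term of $E_k$. The copy of $y_k$ in column $(k,L)$ obeys $y_k=[y_k+\sum\pm P_L]$. Every other copy of $y_k$ is set equal to the copy in the adjacent column on the side of $(k,L)$.

Columns have bounded size, and each equation involves only its own and adjacent columns. The result is an equivalent band system of absolutely bounded width $B$, with all coefficients in $\{0,\frac12,1,-1\}$. Let $T$ be its number of equations.

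*Step 3: storing the coefficients in the boundary value.* Write each coefficient as $\frac12\mathsf b+\mathsf b'-\mathsf b''$ with three bits. Each equation is then described by a fixed number $D$ of bits. Concatenate them as $\mathsf b_1,\dots,\mathsf b_{DT}$. As in [15], let $S_j=\sum_{l>j}2\mathsf b_l3^{j-l}\in[0,1)$, so that
$$\mathsf b_{j+1}=[3S_j-1],\qquad S_{j+1}=[3S_j-2\mathsf b_{j+1}].$$
At time $k$, the chain has the following coordinates:

- The $D$ bits of equation $k$ and the corresponding $D$ values $S_j$. They are computed by the recursion above, starting from the last value of $S$ at time $k-1$.
- Shifted copies $y_k^{(j)}=[y_{k+1}^{(j-1)}]$ for $0<j\le B$, and $y_k^{(j)}=[y_{k-1}^{(j+1)}]$ for $-B\le j<0$.
- The products $[y_k^{(j)}+\mathsf b-1]=\mathsf b\,y_k^{(j)}$, for the three bits $\mathsf b$ of each coefficient $c_{kj}$.
- The value $y_k^{(0)}=\big[c_k+\sum_jc_{kj}y_k^{(j)}\big]$. Its argument is a fixed linear combination of the bits and products above.

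None of these rules depends on $k$ or on the instance. Let the boundary vector at time $-1$ hold $S_0$ in its last $S$-coordinate and zeros elsewhere. In any solution, the bits are correct by forward induction, and $y_k^{(j)}=y_{k+j}^{(0)}$. Hence $y^{(0)}$ solves the band system. Both $T$ and the bit length of $S_0$ are polynomial. ∎

*Proof of Theorem 2(b).* Apply Proposition 8 with $\varepsilon=0$ to the chain of Lemma 9. This gives one game, of state dimension $2n(N+1)+1$, for which the problem is PPAD-hard.

For membership, simultaneous saddle points are the fixed points of $(u,d)\mapsto\Pi\big((u,d)-(F_u,F_d)\big)$. This self-map of a box is computed by a polynomial-size circuit using addition, multiplication by rational constants, maximum, and minimum. Finding an exact fixed point of such a map is in PPAD [18]. ∎

*Proof of Theorem 2(c).* In Pure-Circuit, each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$, subject to these rules:

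- A NOT gate negates an input in $\{0,1\}$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$. Both equal the input if the input lies in $\{0,1\}$.

This problem is PPAD-complete even when each node is the input of exactly one gate [12, Cor. 2.3].

Form a chain with $T=1$, $W_{\pm1}=0$, and one coordinate per node. For inputs $y,\tilde y$, use $[2-3y]$ for NOT, $[2-3y-3\tilde y]$ for NOR, and the pair $[6y-1]$, $[6y-4]$ for PURIFY. This chain is bounded by $12$.

In a $\frac16$-solution, read values at most $\frac16$ as $0$, values at least $\frac56$ as $1$, and all others as $\bot$. Inputs read as $0$ or $1$ give the required outputs. The first PURIFY output is $1$ if $y\ge\frac13$, and the second is $0$ if $y\le\frac23$, so one of them is always a bit. Proposition 8 with $\Lambda=12$ proves the claim. ∎

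### E. Proofs of the corollaries

*Proof of Corollary 3.* Compare the saddle points for two values of $v$. Strong convexity and concavity give
$$0\ge\mu_U\|\Delta u\|^2+\mu_D\|\Delta d\|^2-2m\|\Delta d\|\|\Delta v\|\ge\mu_U\|\Delta u\|^2-\frac{m^2}{\mu_D}\|\Delta v\|^2 .$$
So $\mathrm{BR}^i$ has Lipschitz constant $m_i/\sqrt{\mu_U^i\mu_D^i}$. If $\Theta_\mu<1$, the proof of Theorem 1(a) applies.

For the converse, choose for each player
$$r=\ell=\mu_U/4,\qquad b=\mu_D/2,\qquad h=\max\{2b,m\},\qquad s=h+b-m .$$
Then $\ell\ge(r+\ell)b/h$, so (2) gives $\gamma^2=m^2/(\mu_U\mu_D)$ and $\Theta=\Theta_\mu$.

Eliminate the state from the games of Theorem 2, and regard each as a one-stage game with trivial dynamics. The stage cost has Hessian at least $2(r+\ell)I$ in $u^i$ and at most $2(h-s)I$ in $d^i$. The penalty has Hessian $2mI$ in $d^i$. The constants of [1] are therefore $2(r+\ell)=\mu_U$ and $2m-2(h-s)=\mu_D$, as required. ∎

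*Proof of Corollary 4.* (a) For $s=0$, the three expressions in (2) are
$$\frac h{4r(1-h/m)},\qquad\frac{m^2}{4(r+\ell)(m-h)},\qquad\frac{h\ell}{(r(1-h/m)+\ell)^2}.$$
The second applies only when $m<2h$. Each is thus strictly decreasing in $m$ where it applies, and $\gamma$ is continuous. As $m\to\infty$, $\gamma^2$ tends to $\gamma_\infty^2=h\bar\xi/(r+\bar\xi)^2$, where $\bar\xi=\max\{r,\ell\}$.

It remains to show that the nominal best response is $\gamma_\infty$-Lipschitz. Define $y,y'$ as in Lemma 5, with $\Delta d=\Delta v$. The first-order conditions and Young's inequality give
$$0\ge r\|\Delta u\|^2+\|y\|^2-\frac{r+\bar\xi}{2\bar\xi}\|y\|^2-\frac{\bar\xi}{2(r+\bar\xi)}\|y'\|^2\ge\frac{r+\bar\xi}2\big(\|\Delta u\|^2-\gamma_\infty^2\|\Delta v\|^2\big).$$
Since $\gamma_\infty<\gamma$ for every player, the proof of Theorem 1(a) applies to the nominal game whenever $\Theta\le1$.

(b) As $m_i\downarrow h_i-s_i>0$, we have $b_i\downarrow0$. The first case of (2) applies if $\ell_i=0$, and the second eventually applies if $\ell_i>0$. In both cases $\gamma_i\to\infty$. Hence $w_i\to1$, while the other $w_j$ remain fixed and positive.

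(c) Here $b_i\ge m_i$, so (3) gives $\gamma_i^2\le m_i/(4r_i)$. ∎
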